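# FSL-ARC: Tight Bounds on the Number of Alignments in Federated Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated split learning (FSL) methods such as FSL-SAGE train the clients against auxiliary models that stay frozen until the server aligns them. The existing guarantee spends $O(\epsilon^{-4})$ alignments to reach gradient norm $\epsilon$. We determine the optimal number. It is governed by the *order* $b$ of the auxiliary model, meaning the number of samples that it sees jointly. Per-sample models need $\Theta(\epsilon^{-2})$ alignments. Pairwise models need $\Theta(\epsilon^{-3/2}+\zeta\epsilon^{-2})$, where $\zeta$ measures client heterogeneity. If the loss is strongly convex in the server's weights, order $b$ needs $\Theta(\epsilon^{-1-1/b}+\zeta^2\epsilon^{-2})$. The lower bounds hold for auxiliary models of any size and with any training rule, even when the server knows the whole problem in advance. The upper bounds are attained by FSL-ARC (**F**ederated **S**plit **L**earning with **A**nticipated **R**esponse **C**orrection), whose auxiliary models predict how the server will adapt to the clients.

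## 1 Introduction

**1) Background and Motivation:** In split learning, clients run the first layers of a network and a server runs the rest. Every client update then waits for a gradient from the server. FSL-SAGE (Nair et al., 2025) avoids the wait by giving each client an auxiliary model. Once every $l$ rounds, the server *aligns* this model by fitting it to the true cut-layer gradients.

Nair et al. bound the squared gradient norm after $T$ rounds by $O(1/\sqrt T)$ plus an approximation error. Even when that error vanishes, a fixed $l$ gives $O(\epsilon^{-4})$ alignments for gradient norm $\epsilon$. Alignments are costly enough that they also study a lazy variant, which stops aligning early.

We ask how few alignments could suffice with the best possible auxiliary model. An exact copy of the server is the natural candidate. We show that it is optimal, up to a constant, among models that treat each sample separately. A model that sees two samples at once can be polynomially better, because it can also describe how the server's weights will react when the features change.

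**2) Technical Challenges:** Optimization lower bounds usually hide information from the algorithm. This cannot work against a server that knows the instance and may send any function. We instead build a route that no single local loss can lead the client along. One sample moves back and forth, and the correct direction is the parity of $b$ other samples. An order-$b$ model that sees the moving sample must miss one of the others. We must also show that gradient noise does not carry the client past the resulting obstacles.

For the upper bounds, the client network has no higher-order smoothness, so a Taylor expansion in its weights is unavailable. We expand in the *distribution of the features*. A polynomial of degree $b$ in this distribution is the expectation of a function of $b$ samples.

**3) Main Contributions:**

- We prove that order-$b$ auxiliary models need $\Omega(\epsilon^{-1-1/b})$ alignments. The hard instance is explicit, with one client, one client weight and $b+1$ samples. Two-client instances give heterogeneity terms that no order can remove.
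- We propose FSL-ARC, which matches these bounds up to constants. The match holds for $b\le2$ with general smooth server models, and for every $b$ with strongly convex ones.
- Under the smoothness and variance assumptions of Nair et al., we show that $R$ alignments can leave a squared gradient norm of $\Omega(1/R)$, however long training runs. Their rate therefore requires $l=O(\sqrt T)$, whatever the alignment rule.

## 2 Related Work

**1) FSL with Auxiliary Models:** Han et al. (2021) and Mu & Shen (2023) use locally trained auxiliary losses. Recent methods in this line include Zihad et al. (2026) and Kou et al. (2026). Bae & Ahn (2026) point out that such methods give up the end-to-end objective. The closest work is FSL-SAGE, from which we take the frozen, server-aligned auxiliary model. We know of no earlier lower bound on its number of alignments.

**2) Synthetic Gradients and Local Losses:** Predicting cut-layer gradients goes back to Jaderberg et al. (2017). Czarnecki et al. (2017) show that a restricted predictor can create spurious critical points. Our obstacles apply to every auxiliary loss of a given order. Pairwise local losses were used empirically by Nøkland & Eidnes (2019).

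**3) Lower Bounds:** Carmon et al. (2020) prove that $b$-th order derivative oracles need $\Omega(\epsilon^{-1-1/b})$ queries. Woodworth et al. (2018) and Tyurin (2025) treat parallel computation and compressed communication. These bounds limit how fast an algorithm discovers the instance, so they do not apply to our server. Our exponent agrees with that of Carmon et al., but our $b$ counts samples. We borrow the parity obstruction and the word "order" from Minsky & Papert (1969). Slow one-dimensional examples for specific algorithms appear in Cartis et al. (2010).

**4) Variable Projection and Higher-Order Methods:** Eliminating the last block of weights is variable projection (Golub & Pereyra, 1973). Galashov et al. (2025) give a stochastic version that refits the last layer at every step. FSL-ARC instead freezes a Taylor model of the eliminated block. Its accounting follows higher-order methods (Nesterov & Polyak, 2006; Birgin et al., 2017), which require higher-order smoothness in all variables. Its estimators use U-statistic kernels (Hoeffding, 1948), as do higher-order influence functions (Robins et al., 2008). Its pairwise term is the damped influence kernel of Koh & Liang (2017).

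## 3 The Model and the Proposed FSL-ARC Algorithm

**1) System Setting:** Client $i\in[m]$ holds a finite dataset $D_i$ of labelled inputs $(\xi,y)$. The client network has weights $x$ and outputs features $z=h(x;\xi)$. The server has weights $w$, a loss $\ell$ and a regularizer $\Omega$. We call $(\ell,\Omega)$ the *head*. The objective is
$$
f=\frac1m\sum_{i=1}^mF_i,\qquad F_i(x,w)=\Omega(w)+\mathbb E_{(\xi,y)\sim D_i}\,\ell(w,h(x;\xi);y).
$$

**2) Methods of Order $b$:** An *auxiliary model of order $b$* is any differentiable real function $\mathcal A_i$ of $b$ labelled feature vectors. In a local step, client $i$ draws $b$ independent samples and backpropagates $\mathcal A_i$ to $x$. It may average over several such tuples. It then takes a gradient step of size $\eta$. We write $\hat F_i(x)$ for the expected local loss and $\hat F$ for its average over clients. Client weights are averaged every $K$ steps, and each client takes $N$ steps in total.

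An *alignment* replaces the auxiliary models, which are otherwise frozen. The steps between two alignments form a *phase*. Let $R$ be the number of alignments, including the initial one. The server may choose the models and the alignment times using the entire instance and the history. The output is any client iterate together with any $w$. A method *has accuracy $\epsilon$* if $\mathbb E\|\nabla f\|^2\le\epsilon^2$ at its output.

We impose two step-size conditions.

- **(S)** Every sampled local loss has an $\hat L$-Lipschitz gradient in $x$, and $\eta\hat L\le1/2$.
- **(N)** If $b\ge2$, the local gradients have variance at most $\hat\sigma^2$, and
$$\nu:=\eta\hat\sigma\big(\sqrt N+N\sqrt{\eta\hat L}\big)\le c_0\Delta/\epsilon .$$
Here $\Delta$ bounds the initial optimality gap, and $c_0>0$ is a small constant depending only on $b$.

Condition (S) is weaker than the step-size condition of Nair et al. Condition (N) stops a method from using noise as random search. Exact gradients satisfy it for every $N$. So does the usual SGD tuning, in which $\eta N=O(\Delta/\epsilon^2)$ and $\eta$ is a small multiple of $\epsilon^2/(\hat L\hat\sigma^2)$.

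FSL-SAGE has order one, at any batch size, if its auxiliary network processes samples separately.

**3) The FSL-ARC Algorithm:** Consider an alignment at client weights $a$ and server weights $w_a$. Each variant specifies auxiliary models and a *response* $Y(x)$, the server weights to be paired with $x$.

*Variant I (order one).* Send the copy $\mathcal A^{\rm copy}=\Omega(w_a)+\ell(w_a,z_1;y_1)$, and set $Y(x)=w_a$.

*Variant II (order two).* Let $H=\nabla_w^2f(a,w_a)$, and let $\rho>0$ be a damping parameter. Let $\varphi_i(z,y)$ be $\nabla_w\ell(w_a,z;y)$ minus its mean over $D_i$ at $x=a$. Send
$$
\mathcal A_i=\mathcal A^{\rm copy}-\tfrac12\,\varphi_i(z_1,y_1)^\top(H+\rho I)^{-1}\varphi_i(z_2,y_2).
$$
Let $\bar\varphi_i(x)$ be the mean of $\varphi_i$ over $D_i$ at weights $x$. Put $u_i=-(H+\rho I)^{-1}\bar\varphi_i$ and $u=\frac1m\sum_iu_i$, and set $Y=w_a+u$.

*Variant III (order $b\ge2$, strongly convex head).* For a function $\theta$ of $w$ with $\theta(w_a)=0$, define
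$$
G(\theta)=\min_w\,\{f(a,w)-f(a,w_a)+\theta(w)\}.
$$
Let $\vartheta_i(z,y)$ be the function $w\mapsto\ell(w,z;y)-\ell(w_a,z;y)$, minus its mean over $D_i$ at $x=a$. Send
$$
\mathcal A_i=\mathcal A^{\rm copy}+\sum_{j=2}^b\frac1{j!}\,D^jG(0)\big[\vartheta_i(z_1,y_1),\dots,\vartheta_i(z_j,y_j)\big],
$$
and set $Y(x)=\arg\min_wf(x,w)$.

**Algorithm 1: FSL-ARC with radius $r$.**

1. Set $a$ to the current client weights. The clients upload their labelled features at $a$.
2. Starting from the previous response $Y(a)$, or from $w^0$ in the first phase, the server finds $w_a$ without increasing $f(a,\cdot)$. Variants I and II require $\|\nabla_wf(a,w_a)\|\le r^2$. Variant II also requires $H\succeq-\frac\rho2I$. Variant III uses the minimizer.
3. The server sends the auxiliary models. The clients run SGD with $K=1$.
4. Return to line 1 when $\|x-a\|\ge r$. In Variant II, also return when $\|u_1(x)\|\ge r$, which client 1 can check locally.
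5. After $N$ steps in total, output $(x_t,Y(x_t))$ for a uniform $t\in\{0,\dots,N-1\}$, using the response in force at step $t$.

The server needs only features and labels. In Variants I and II, cubic regularization completes line 2 in finitely many steps. It is monotone and reaches any positive first- and second-order tolerances on a function that is bounded below and has a Lipschitz Hessian (Nesterov & Polyak, 2006).

## 4 Theoretical Analysis

Fix $b\ge1$ and $A\ge1$. Derivatives are measured in operator norm. Constants $c,C$ and asymptotic notation depend only on $A$ and $b$, and $\epsilon$ is below a constant of this kind.

**Assumption 4.1 (Lipschitz client).** Each $h(\cdot;\xi)$ is $1$-Lipschitz. Its Jacobian is $L_h$-Lipschitz for some finite, unrestricted $L_h$.

**Assumption 4.2 (Smooth head).** The head is infinitely differentiable. The derivatives of $\ell$ in $(w,z)$ of orders $1,\dots,b+4$ are bounded by $A$, as are those of $\Omega$ of orders $2,\dots,b+4$. Also $f(x^0,w^0)-\inf f\le\Delta$, where $\Delta\ge1$.

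**Assumption 4.3 (Heterogeneity).** For all $i$ and $1\le j\le b+2$, we have $\|D_w^j\nabla_x(F_i-f)\|\le\zeta$.

Assumption 4.3 always holds with $\zeta=2A$, so we take $\zeta\le2A$. Identical clients have $\zeta=0$. We call an instance *strongly convex* if $\nabla_w^2f\succeq I/A$. Convexity in $x$ is never assumed.

### 4.1 Lower Bounds for Arbitrary Auxiliary Models

**Theorem 4.4 (Necessary alignments).** For every $b$ there is $A_b$ such that, for $A\ge A_b$, the following instances exist under Assumptions 4.1–4.3.

(a) A strongly convex one-client instance on which every order-$b$ method with accuracy $\epsilon$ has
$$\mathbb ER\ge c\,\Delta\,\epsilon^{-1-1/b}.$$

(b) If $\zeta\ge C\epsilon$, a strongly convex two-client instance that requires $\mathbb ER\ge c\Delta\zeta^2/\epsilon^2$, and a general two-client instance that requires $\mathbb ER\ge c\Delta\zeta/\epsilon^2$. Both bounds hold for methods of every order, without condition (N).

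(c) A strongly convex one-client instance with $L_h=O(1)$ on which order $b$ requires $\mathbb ER\ge c\Delta\epsilon^{-1-1/(2b+1)}$.

The proof is in Appendix B.1. Each instance is fixed before the method is chosen, so the method may be designed for that instance alone.

### 4.2 Matching Upper Bounds for FSL-ARC

**Theorem 4.5 (Sufficient alignments).** Under Assumptions 4.1–4.3, with the parameters in Appendix B.2, FSL-ARC satisfies (S) and (N) and has accuracy $\epsilon$. Moreover,
$$
\mathbb ER\le C\Delta\cdot\begin{cases}\epsilon^{-2}&\text{in Variant I},\\ \epsilon^{-3/2}+\zeta\epsilon^{-2}&\text{in Variant II},\\ \epsilon^{-1-1/b}+\zeta^2\epsilon^{-2}&\text{in Variant III, on strongly convex instances.}\end{cases}
$$
Variants I and III take $N=O((1+L_h)\Delta\epsilon^{-4})$ steps. Variant II takes $N=O((1+L_h)\Delta\epsilon^{-11/2})$ steps.

Variants I and III thus keep the $O(1/\sqrt T)$ rate. No alignment bound depends on the dimensions, the dataset sizes or $L_h$.

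When $\zeta<C\epsilon$, the heterogeneity terms are $O(\Delta/\epsilon)$ and are dominated by the other terms. The two theorems therefore give the following result for all $\zeta$.

**Corollary 4.6 (Alignment complexity).** For $A\ge A_b$, the optimal worst-case expected number of alignments is:

| Instances | Order | Alignments |
|---|---|---|
| General | $1$ | $\Theta(\Delta\epsilon^{-2})$ |
| General | $2$ | $\Theta(\Delta\epsilon^{-3/2}+\Delta\zeta\epsilon^{-2})$ |
| Strongly convex | any $b$ | $\Theta(\Delta\epsilon^{-1-1/b}+\Delta\zeta^2\epsilon^{-2})$ |

The hard heads have bounded derivatives of every order $j\ge2$. Different orders can therefore be compared on a common class by taking $A$ large enough.

### 4.3 Consequences for FSL-SAGE and Lazy FSL-SAGE

Nair et al. assume a Lipschitz client, $L_c$-smooth sample losses, local gradient variance at most $\sigma_L^2$, and $\|\nabla F_i-\nabla f\|\le\sigma_G$.

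**Corollary 4.7 (Limit of FSL-SAGE).** For all $L_c,\Delta>0$ and $R\ge1$, there is a two-client instance satisfying these assumptions, with gap at most $\Delta$, $\sigma_L=0$ and $\sigma_G^2=O(L_c\Delta/R)$, on which the following holds. Every method that obeys (S) and aligns at most $R$ times has
$$
\|\nabla f(x,w)\|^2\ge c\,L_c\Delta/R
$$
at every iterate $x$ and for every $w$. The constants are absolute.

The server in this instance has two weights, so a two-parameter auxiliary class already has zero approximation error. Taking $R=\lceil T/l\rceil$ shows that an $O(1/\sqrt T)$ guarantee requires $l=O(\sqrt T)$. If alignment stops at round $T'$, the worst-case error is $\Omega(L_c\Delta/(1+T'/l))$ for every $T$.

## 5 Discussion

**1) Scope:** The lower bounds concern frozen auxiliary models and SGD clients, as in the algorithm that Nair et al. analyze. They do not cover Adam or auxiliary models that the clients train themselves. We count alignments and do not count bits. FSL-ARC uses auxiliary models at least as large as the head, and it uploads one pass of features per alignment. It establishes what is attainable, and we have not evaluated it experimentally.

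**2) Remaining Gaps:** The instance in Theorem 4.4(a) has $L_h=O(\epsilon^{-1/b})$. If $L_h$ is also held fixed, then for identical clients and strongly convex heads we only place the exponent between $1+\frac1{2b+1}$ and $1+\frac1b$. This still makes order $2b+2$ polynomially better than order $b$. For identical clients, general heads and $b\ge3$, the exponent lies between $1+\frac1b$ and $\frac32$.

## 6 Conclusion

Larger per-sample auxiliary models and better alignment rules cannot bring the worst-case number of alignments below order $\epsilon^{-2}$. Letting the model see several samples jointly can. We determined this gain for pairs with general heads and for every order with strongly convex heads, along with the level of heterogeneity at which it disappears.

## A Notation

On strongly convex instances, write $w^*(x)=\arg\min_wf(x,w)$ and $\Phi(x)=f(x,w^*(x))$. Then $\nabla f(x,w^*(x))=(\nabla\Phi(x),0)$. Put $\tau=\eta N$ and $B=2^b$.

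For an integer $g$, define its binary digits and their parity by
$$g\bmod B=\sum_{j=1}^b2^{j-1}\beta_j(g),\qquad \chi(g)=\prod_{j=1}^b(2\beta_j(g)-1).$$
Given a length $\gamma>0$, *gate* $g$ is the interval $\gamma[g-\frac14,g+\frac14]$. *Block* $k$ is the interval $\gamma[Bk-\frac12,B(k+1)-\frac12]$. Each block contains one gate for each digit pattern.

## B Proofs

### B.1 Proof of Theorem 4.4 and Corollary 4.7

The following lemma supplies the instance. It is proved in Appendix B.3.

**Lemma B.1 (Hard instance).** For each $b$ there is a fixed head, with bounded derivatives of every order $j\ge2$, that has the following property. For all $v\in(0,1]$, $\Delta\ge1$ and $\epsilon\le cv$, there is a strongly convex one-client instance with this head, samples $0,\dots,b$, a scalar weight starting at $x^0=0$, and numbers $\gamma,M$ such that:

1. Assumptions 4.1 and 4.2 hold with $A=A_b$. The client is $v$-Lipschitz and $L_h=O(v^2(v/\epsilon)^{1/b})$.
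2. $M=\Theta(\Delta(v/\epsilon)^{1+1/b})$ and $M\gamma=\Theta(\Delta/\epsilon)$.
3. $\|\nabla f(x,w)\|\ge2\epsilon$ for all $x\le M\gamma$ and all $w$.
4. At $x=\gamma(g+o)\le M\gamma$ with $|o|\le\frac14$, the features of sample $j\ge1$ depend only on $\beta_j(g)$. Those of sample $0$ depend only on $\lfloor g/B\rfloor$ and $\chi(g)o$.

All constants here depend only on $b$.

By property 3 and Markov's inequality, a method with accuracy $\epsilon$ must produce an iterate beyond $M\gamma$ with probability at least $3/4$.

**1. Order one.** Use the instance with $b=1$, and fix the auxiliary model. Consider the centres of the two gates in a block below $M\gamma$. Sample 1 has zero Jacobian at both. Sample 0 has equal features and opposite Jacobians at the two centres. Hence, at one centre $\bar x$, every sampled local loss has a nonnegative derivative.

By (S), every SGD update is a nondecreasing function of $x$. It maps $\bar x$ to a point at most $\bar x$, so it preserves $(-\infty,\bar x]$. Averaging also preserves this set.

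Apply this to block $k-1$ in phase $k$. By induction, every iterate of phase $k$ is at most $(2k-1)\gamma$, provided $2k\le M$. Passing $M\gamma$ therefore requires $R>M/2$, and $\mathbb ER\ge3M/8$.

**2. Order $b\ge2$: every block has an obstacle.** We claim that, for any auxiliary model, every block below $M\gamma$ contains a gate with
$$
\hat F(\gamma(g+\tfrac14))\ge\hat F(\gamma(g-\tfrac14)).\tag{1}
$$
Fix a $b$-tuple $J$ of sample indices, with local loss $\hat F_J$, and put
$$
Q_J(g)=\hat F_J(\gamma(g+\chi(g)/4))-\hat F_J(\gamma(g-\chi(g)/4)).
$$
The change of $\hat F_J$ across gate $g$, from left to right, is $\chi(g)Q_J(g)$.

If $J$ omits sample 0, then $Q_J=0$. Otherwise $J$ omits some $j\ge1$. By property 4, flipping the digit $\beta_j$ leaves $Q_J$ unchanged, while it reverses $\chi$. In both cases $\sum_g\chi(g)Q_J(g)=0$ over the block. Averaging over $J$ shows that the changes of $\hat F$ across the gates sum to zero, which proves (1).

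**3. Order $b\ge2$: noise crosses few obstacles.** Write $x_{t+1}=x_t-\eta(\hat F'(x_t)+\omega_t)$, where $\hat F$ is the current local loss and $\omega_t$ is a martingale difference. Define
$$
e_0=0,\qquad e_{t+1}=(1-\eta\hat L)e_t-\eta\omega_t,\qquad\tilde x_t=x_t-e_t.
$$
Summing a geometric series gives $\mathbb Ee_t^2\le\eta\hat\sigma^2/\hat L$. Summation by parts bounds $|e_t|$ by twice the largest absolute partial sum of $\eta\omega_0,\eta\omega_1,\dots$. Doob's inequality then gives $\mathbb E\max_t|e_t|\le4\eta\hat\sigma\sqrt N\le4\nu$.

Interpolate $\tilde x$ linearly, giving each step duration $\eta$. Its velocity during step $t$ is $V=-\hat F'(x_t)+\hat Le_t$. Throughout the step, $|\tilde x-x_t|\le\eta|V|+|e_t|$. By (S),
$$|\hat F'(\tilde x)+V|\le\tfrac12|V|+2\hat L|e_t|.$$
The time derivative of $\hat F(\tilde x)$ therefore satisfies
$$
\hat F'(\tilde x)V\le-\tfrac12V^2+2\hat L|e_t||V|\le-\tfrac14V^2+4\hat L^2e_t^2.\tag{2}
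$$

Follow the running maximum of $\tilde x$, capped at $M\gamma$. If it advances by $d$ during a phase, it covers at least $d/(B\gamma)-2$ whole blocks in that phase. In each such block, select a gate satisfying (1). Let $Z$ be the total length of the selected gates over all phases. Each gate has length $\gamma/2$, so
$$
\min\{\max\tilde x,\,M\gamma\}\le2B\gamma R+2BZ.\tag{3}
$$

For each selected gate, take the time interval between the first visits to its two endpoints. These intervals are disjoint, and each lies within one phase. On each of them, (1) and (2) give $\int V^2\le16\hat L^2\int e_t^2$. The Cauchy–Schwarz and Jensen inequalities yield
$$
\mathbb EZ\le\Big(\tau\cdot16\hat L^2\sum_{t<N}\eta\,\mathbb Ee_t^2\Big)^{1/2}\le4\tau\hat\sigma\sqrt{\eta\hat L}\le4\nu.
$$
Taking expectations in (3) and returning from $\tilde x$ to $x$, we obtain
$$
\tfrac34M\gamma\le2B\gamma\,\mathbb ER+(8B+4)\nu.
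$$
Since $M\gamma=\Theta(\Delta/\epsilon)$, a small enough $c_0$ makes the last term at most $M\gamma/4$. Hence $\mathbb ER\ge M/(4B)$.

**4. Choice of parameters.** Taking $v=1$ proves (a). Taking $v=\epsilon^{1/(2b+1)}$ gives $L_h=O(1)$ and $M=\Theta(\Delta\epsilon^{-1-1/(2b+1)})$, which proves (c).

For (b), take the instance built for order one and give its two samples to different clients. This leaves $f$ unchanged. Enlarge $A_b$ to cover the required derivatives of this head. Each client has a single sample, so an auxiliary model of any order reduces to a function of that sample's features. Step 1 applies unchanged.

Assumption 4.3 holds with $2Av$ in place of $\zeta$. The choice $v=\zeta/(2A)$ gives $M=\Theta(\Delta\zeta^2/\epsilon^2)$, which is the first bound. For the second, put $\mu=\zeta/(2A)$. Build the instance with $v=1$, accuracy $\epsilon/\mu$ and gap $\Delta/\mu$, and multiply its head by $\mu$. The three assumptions hold, and $M=\Theta(\Delta\mu/\epsilon^2)$. This proves the theorem.

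**5. Proof of Corollary 4.7.** Take the two-client instance with $v=1$, a small absolute accuracy $\epsilon_1$, and gap $CR$, where $C$ is large enough that $M\ge2R$. Its sample losses are $L_0$-smooth and $\|\nabla F_i-\nabla f\|\le\sigma_0$, for absolute constants $L_0,\sigma_0$.

Put $\kappa^2=L_0\Delta/(CL_cR)$. Replace $h(x)$ by $\kappa h(x/\kappa)$, and rescale the head so that $F_i$ becomes $(L_c\kappa^2/L_0)F_i(x/\kappa,w/\kappa)$. The smoothness constant is now $L_c$, and the gap is at most $\Delta$. All squared gradient norms are multiplied by $L_c\Delta/(CL_0R)$. Step 1 and property 3 give the claim. ∎

### B.2 Proof of Theorem 4.5

Put $\delta=\epsilon/15$. With $C_1$ large and $c_1$ small, choose:

- Variant I: $r=\delta/(4A)$.
- Variant II: $\rho=C_1(\sqrt\delta+\zeta)$ and $r=\delta/(4\rho)$.
- Variant III: $r=c_1\min\{\delta^{1/b},\delta/\zeta^2\}$.

In all cases $c\delta\le r\le1$. The next lemma is proved in Appendix B.4.

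**Lemma B.2 (Accuracy within a phase).** We have $\hat F(a)=f(a,w_a)$. Suppose $\|x-a\|\le2r$ and, in Variant II, $\|u(x)\|\le2r$. Then
$$
\|\nabla f(x,Y(x))\|\le\|\nabla\hat F(x)\|+\delta,\qquad f(x,Y(x))\le\hat F(x)+2\delta r.\tag{4}
$$
In Variant II, also $\|u_1(x)-u(x)\|\le r/2$, and $\|u_1(x)\|\ge r$ implies
$$
f(x,Y(x))\le\hat F(x)-\delta r/64.\tag{5}
$$
Every sampled local loss is globally $\hat G$-Lipschitz and $\hat L$-smooth, where $\hat G=O(1)$ and $\hat L=O(1+L_h)$. In Variant II, both bounds carry an extra factor $1/\rho$.

**1. Step size.** Take $\hat G,\hat L\ge1$ and $\hat\sigma=\hat G$. Set
$$\eta=\frac{c_2\delta^2}{\hat L\hat G^2},\qquad N=\Big\lceil\frac{\Delta}{\eta\delta^2}\Big\rceil.$$
Then $\Delta\le\tau\delta^2\le2\Delta$, and $N$ obeys the stated bounds. For small $c_2$, conditions (S) and (N) hold, and $\eta\hat G^2\le\delta r$.

For small $c_2$, one step also moves $x$ by at most $r$. It moves $u$, which is $(2A/\rho)$-Lipschitz, by at most $r/2$. Before a phase ends, $\|x-a\|<r$ and $\|u\|<3r/2$. By induction, Lemma B.2 applies to every iterate of a phase, including its endpoint.

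**2. Descent.** Among the first $R-1$ phases, let $R_2$ count those that end with $\|u_1\|\ge r$, and let $R_1$ count the others. Put
$$S=\mathbb E\sum_{t<N}\eta\|\nabla\hat F(x_t)\|^2.$$
By smoothness, the conditional expected decrease of the current $\hat F$ in step $t$ is at least $\frac\eta2\|\nabla\hat F(x_t)\|^2-\frac\eta2\delta^2$. Line 2 of the algorithm does not increase $f$. We telescope over phases, using (4) or (5) at each endpoint, to get
$$
\frac S2+\frac{\delta r}{64}\,\mathbb ER_2\le\Delta+\frac{\tau\delta^2}2+2\delta r(\mathbb ER_1+1).\tag{6}
$$

**3. Counting phases.** In a phase counted by $R_1$, the iterate moves by at least $r$. Either the accumulated drift or the accumulated noise has norm at least $r/2$. Phase boundaries are stopping times, so the squared norms of the accumulated noise have expected sum at most $N\eta^2\hat G^2\le\tau\delta r$. Thus
$$
\mathbb ER_1\le\frac2r\sqrt{\tau S}+\frac{4\tau\delta}r.\tag{7}
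$$
Substitute (7) into (6). Using $\delta r\le\Delta\le\tau\delta^2$ and $4\delta\sqrt{\tau S}\le S/4+16\tau\delta^2$, we find
$$
\frac S4+\frac{\delta r}{64}\,\mathbb ER_2\le27.5\,\tau\delta^2.
$$
So $S\le110\tau\delta^2$. By (4), the output satisfies
$$\mathbb E\|\nabla f\|^2\le2S/\tau+2\delta^2\le222\delta^2\le\epsilon^2.$$
Together with (7), the same bounds give $\mathbb ER=O(\Delta/(\delta r))$. The three choices of $r$ give the three claimed rates. ∎

### B.3 Proof of Lemma B.1

**1. The head.** Put $n=b+1$. Fix a smooth $s:\mathbb R\to\mathbb R$ with $0\le s'\le1$ that is the identity on $[-1,1]$ and is locally constant outside $[-2,2]$. On $\mathbb R^n$, let
$$
W(z)=\tfrac12\|z\|^2+\alpha\prod_{j=0}^bs(z_j),
$$
where $\alpha>0$ is small enough that $\frac12I\preceq\nabla^2W\preceq\frac32I$.

Let $\Omega$ be the convex conjugate of $W$. Then $\nabla^2\Omega(w)=[\nabla^2W(\nabla\Omega(w))]^{-1}$ lies between $\frac23I$ and $2I$. Differentiating this identity shows that every higher derivative of $\Omega$ is bounded.

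Sample $j$ has label $j$ and two features $(z_j,q_j)$. Its loss is
$$
\ell(w,(z_j,q_j);j)=n\big[\tfrac12s(z_j)^2-s(z_j)s(w_j)-q_j\big].
$$
All derivatives of $\ell$ of positive order are bounded. These bounds determine $A_b\ge2$.

Suppose $|z_j|\le\lambda$ for all $j$, where $\lambda$ is below a small constant. Then
$$
f=\Omega(w)+\sum_j\big[\tfrac12z_j^2-z_js(w_j)-q_j\big],\qquad\nabla_w^2f\succeq\tfrac12I.
$$
The point $\nabla W(z)$ has norm at most $\frac32\sqrt n\lambda\le1$, so $s$ acts as the identity on its coordinates. It therefore solves $\nabla_wf=0$ and equals $w^*$. Conjugacy gives $\Omega(w^*)-\langle z,w^*\rangle=-W(z)$, and hence
$$
\Phi=-\alpha\prod_jz_j-\sum_jq_j.\tag{8}
$$

**2. The client.** Choose smooth $B$-periodic functions $\psi_0,\dots,\psi_b:\mathbb R\to[-1,1]$ such that, for every integer $g$ and $|p-g|\le\frac14$,
$$
\psi_0(p)=\chi(g)(p-g),\qquad\psi_j(p)=2\beta_j(g)-1\quad(j\ge1).
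$$
Define
$$
d_j=2^{j-2}(1+\psi_j)\quad(j\ge1),\qquad d_0(p)=p-\prod_{j=0}^b\psi_j(p)-\sum_{j=1}^bd_j(p).
$$
For $|p-g|\le\frac14$, the product equals $p-g$ and the sum equals $g\bmod B$. Thus $d_0(p)=B\lfloor g/B\rfloor$ there.

Let $p(x)=x/\gamma$ for $x\le M\gamma$, and $p(x)=M-1+s(x/\gamma-M+1)$ otherwise. This function is smooth and at most $M+1$. Give sample $j$ the features
$$
z_j=\lambda\psi_j(p(x)),\qquad q_j=\alpha\lambda^nd_j(p(x)).
$$
Property 4 follows directly.

The first two derivatives of the features with respect to $p$ are at most $C_0\lambda$, for a constant $C_0$. Put $\gamma=C_0\lambda/v$. The client is then $v$-Lipschitz, with $L_h=O(v^2/\lambda)$.

**3. The gradient.** By (8), $\Phi(x)=-\alpha\lambda^np(x)$. Starting from $(0,w^*(0))$, the gap is at most $\alpha\lambda^n(M+1)$. For $x\le M\gamma$ and any $w$, strong convexity gives
$$
\frac{\alpha\lambda^bv}{C_0}=|\Phi'(x)|\le|\partial_xf(x,w)|+A_b\|w-w^*(x)\|\le(1+2A_b)\|\nabla f(x,w)\|.
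$$
Choose $\lambda$ so that the left side equals $2(1+2A_b)\epsilon$. Then $\lambda=\Theta((\epsilon/v)^{1/b})$, which is small enough when $\epsilon\le cv$. Finally, take $M=\lfloor\Delta/(\alpha\lambda^n)\rfloor-1$. Properties 1–3 follow. ∎

### B.4 Proof of Lemma B.2

**1. Variant I.** Here $\hat F=f(\cdot,w_a)$, and $\|\nabla_wf(x,w_a)\|\le r^2+2Ar\le\delta$. This gives (4).

**2. Variant II.** Put $\Gamma=(H+\rho I)^{-1}$, so that $0\prec\Gamma\preceq(2/\rho)I$. Let $\bar\varphi$ be the average of the $\bar\varphi_i$. The two samples are independent, so
$$
\hat F(x)=f(x,w_a)-\tfrac12\bar\varphi^\top\Gamma\bar\varphi-\frac1{2m}\sum_i(\bar\varphi_i-\bar\varphi)^\top\Gamma(\bar\varphi_i-\bar\varphi).\tag{9}
$$
All $\bar\varphi_i$ vanish at $a$, so $\hat F(a)=f(a,w_a)$. Assumption 4.3 gives $\|D(\bar\varphi_i-\bar\varphi)\|\le\zeta$ and $\|\bar\varphi_i-\bar\varphi\|\le2\zeta r$. The last term of (9) is therefore $O(\zeta^2r^2/\rho)$, with gradient $O(\zeta^2r/\rho)$. Also $\|u_1-u\|\le4\zeta r/\rho\le r/2$ when $C_1\ge8$.

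We have $\nabla_wf(x,w_a)=\bar\varphi+O(r^2)$ and $\nabla_w^2f(x,w_a)=H+O(r)$. Expanding in $w$ alone, and using $(H+\rho I)u=-\bar\varphi$, gives
$$
\begin{aligned}
f(x,Y)&=f(x,w_a)-\tfrac12\bar\varphi^\top\Gamma\bar\varphi-\tfrac\rho2\|u\|^2+O(r^3),\\
\nabla_wf(x,Y)&=-\rho u+O(r^2),\\
\nabla_xf(x,Y)&=\nabla_x\big[f(x,w_a)-\tfrac12\bar\varphi^\top\Gamma\bar\varphi\big]+O(r^2).
\end{aligned}
$$
No remainder involves a second derivative of $h$. With $\mathcal E=C(r^2+\zeta^2r/\rho)$, comparison with (9) yields
$$
\|\nabla f(x,Y)\|\le\|\nabla\hat F\|+2\rho r+\mathcal E,\qquad f(x,Y)\le\hat F-\tfrac\rho2\|u\|^2+\mathcal Er.
$$
Here $2\rho r=\delta/2$, and $\mathcal E\le C\delta/C_1^2\le\delta/64$ for large $C_1$. This proves (4). If $\|u_1\|\ge r$, then $\|u\|\ge r/2$ and $\frac\rho2\|u\|^2\ge\delta r/32$. This proves (5).

**3. Variant III.** Let $\mathbb B$ be the Banach space of $C^{b+2}$ functions $\theta$ with $\theta(w_a)=0$ and finite norm
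$$\|\theta\|=\max_{1\le j\le b+2}\ \sup_w\|D^j\theta(w)\|.$$
For $\|\theta\|<1/(2A)$, the minimizer $w(\theta)$ defining $G$ is the unique solution of
$$\Psi(\theta,w):=\nabla_wf(a,w)+\nabla\theta(w)=0.$$
The map $\Psi$ is affine in $\theta$ and is $C^b$, with derivatives of orders $1,\dots,b$ bounded by a constant. Moreover, $D_w\Psi\succeq I/(2A)$. By the implicit function theorem, $w(\cdot)$ is $C^b$.

Differentiating the equation $j$ times expresses $D^jw$ through $(D_w\Psi)^{-1}$, derivatives of $\Psi$, and lower derivatives of $w$. By induction, $\|D^jw\|\le C$ for $1\le j\le b$. The envelope identity $DG(\theta)[\theta']=\theta'(w(\theta))$ now shows that $DG(0)=0$, and that $\|D^jG\|\le C$ for $2\le j\le b+1$.

Let $P$ be the degree-$b$ Taylor polynomial of $G$ at $0$. It has no constant or linear term, and $\|DP(\theta)-DG(\theta)\|\le C\|\theta\|^b$.

By Assumption 4.2, the map $z\mapsto\vartheta_i(z,y)\in\mathbb B$ is bounded, with a bounded Lipschitz derivative. Let $\theta_i(x)$ be its mean over $D_i$ at weights $x$, and let $\bar\theta$ be the average of the $\theta_i$. Then
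$$\theta_i(a)=0,\qquad\|D\theta_i\|\le A,\qquad\|D(\theta_i-\bar\theta)\|\le\zeta.$$
For $\|x-a\|\le2r$ and small $c_1$, the definition of $G$ and the independence of the samples give
$$
\Phi(x)=f(x,w_a)+G(\bar\theta(x)),\qquad\hat F(x)=f(x,w_a)+\frac1m\sum_iP(\theta_i(x)).
$$
Differentiating and regrouping,
$$
\begin{aligned}
D(\hat F-\Phi)={}&\frac1m\sum_i\big[DP(\theta_i)-DP(\bar\theta)\big]D(\theta_i-\bar\theta)\\
&+\Big[\frac1m\sum_iDP(\theta_i)-DP(\bar\theta)\Big]D\bar\theta+\big[DP(\bar\theta)-DG(\bar\theta)\big]D\bar\theta.
\end{aligned}
$$
The first term is $O(\zeta^2r)$. The second is $O(\zeta^2r^2)$, because the part linear in $\theta_i-\bar\theta$ averages to zero. The third is $O(r^b)$. For small $c_1$, their sum has norm at most $\delta$. Since $\hat F(a)=\Phi(a)$, integration along a segment gives $|\hat F-\Phi|\le2\delta r$. This proves (4).

**4. Global bounds.** Each auxiliary model is the copy plus multilinear forms in the maps $\varphi_i$ or $\vartheta_i$. These maps are bounded and have bounded Lipschitz derivatives. The forms have norm $O(1)$ in Variant III and $O(1/\rho)$ in Variant II. The chain rule and Assumption 4.1 give the stated values of $\hat G$ and $\hat L$. ∎
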